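# Adaptivity and Non-stationarity without Gradients: Minimax Problem-dependent Dynamic Regret for Bandit Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dynamic regret in online convex optimization when the player observes a single function value per round. For comparators of path length at most $P$, the best known bound is of order $T^{2/3}P^{1/3}$, and it does not improve on easy instances. We show that the horizon $T$ can be replaced by problem-dependent quantities. Let $V_T^f$ be the total variation of the loss functions and $F_T$ the cumulative loss of the comparators. For non-negative convex Lipschitz losses in dimension $d$, we give an algorithm with expected dynamic regret
$$
\mathrm{poly}(d,\log T)\cdot\big(1+P+\min\{V_T^f,F_T\}\big)^{2/3}(1+P)^{1/3}.
$$
The algorithm is given $P$, but neither $V_T^f$ nor $F_T$, and it needs no smoothness. We prove a matching lower bound. The two bounds determine the minimax dynamic regret, up to the factor $\mathrm{poly}(d,\log T)$, for every path budget in $[1,T]$ and every budget on $\min\{V_T^f,F_T\}$ in $[0,T]$. We also show that squared variation, which governs the problem under gradient feedback, cannot remove the polynomial dependence on $T$ here. The main tool is a geometric theorem. It bounds the regret of any distribution on any convex function by one random pairwise comparison, with an estimator that stays Lipschitz however ill-conditioned the distribution is.

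## 1. Introduction

In Online Convex Optimization (OCO), a player repeatedly picks a point $x_t$ in a convex set $\mathcal X\subset\mathbb R^d$ and pays $f_t(x_t)$ for a convex loss $f_t$ that she does not know in advance. When the environment drifts, no fixed point is a good benchmark. The player is then evaluated by the *dynamic regret* (Zinkevich, 2003)
$$
\text{D-Regret}_T=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(u_t)
$$
against comparators $u_1,\dots,u_T\in\mathcal X$, whose path length is $P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|$.

With gradient feedback the minimax rate is $\sqrt{T(1+P_T)}$ (Zhang et al., 2018). Zhao et al. (2024) showed that easy instances need not pay for the horizon. For smooth non-negative losses, their algorithm Sword++ uses one gradient per round and guarantees
$$
O\Big(\sqrt{(1+P_T+\min\{V_T,F_T\})(1+P_T)}\Big),\tag{1}
$$
where $V_T=\sum_{t\ge2}\sup_x\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2$ and $F_T=\sum_t f_t(u_t)$. One of their motivations for using a single gradient was a possible extension to bandit feedback.

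In the one-point bandit model the player sees only the number $f_t(x_t)$. To our knowledge, all dynamic regret bounds for general convex losses in this model grow polynomially with $T$. There is a natural obstacle. A bandit player must keep exploring in order to notice changes, and exploration is costly even when nothing changes. For multi-armed bandits this obstacle cannot be overcome: dynamic regret grows with $T$ even when the number of changes, the drift and the variance are all bounded (Wei et al., 2016). We ask *whether convexity allows adaptivity and non-stationarity to coexist under one-point feedback, and at what rate.*

**Our results.** We answer both questions. Let
$$
V_T^f=\sum_{t=2}^T\sup_{x\in\mathcal X}|f_t(x)-f_{t-1}(x)|
$$
be the function variation, and let $\widetilde O$ and $\widetilde\Theta$ hide factors polynomial in $d$ and $\log T$. Consider Lipschitz convex instances with $P_T\le P$ and $\min\{V_T^f,F_T\}\le M$. We prove that their minimax dynamic regret is
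$$
\widetilde\Theta\big(P+P^{1/3}M^{2/3}\big)\qquad\text{for all }1\le P\le T,\quad 0\le M\le T.\tag{2}
$$
The algorithm attaining (2) does not know $M$. Its bound is the worst-case bandit rate with $T$ replaced by $P+M$, in the same way that (1) refines the worst-case gradient rate.

| Feedback | Worst case | Problem-dependent |
|---|---|---|
| One gradient, smooth losses | $T^{1/2}P^{1/2}$ (Zhang et al., 2018) | $(P+\min\{V_T,F_T\})^{1/2}P^{1/2}$ (Zhao et al., 2024) |
| One value, Lipschitz losses | $T^{2/3}P^{1/3}$ (Liu et al., 2025) | $(P+\min\{V_T^f,F_T\})^{2/3}P^{1/3}$ (this paper) |

Replacing the squared quantity $V_T$ by a first-order one is unavoidable. We exhibit affine losses on which Sword++ has constant dynamic regret and the squared variation of the function values is bounded, yet every one-point algorithm has regret $\Omega(T^{1/4})$.

**Technical contributions.** The upper bound has three ingredients.

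- *Exploration by pairs.* For any distribution on $\mathcal X$, we construct a random pair of points whose loss difference certifies the regret against every comparator. Natural estimators have Lipschitz constants that grow with the aspect ratio of the distribution. A telescoping sum over its principal widths removes this dependence.
- *A multi-layer online ensemble.* It tracks a moving comparator on arbitrary signed Lipschitz losses. Its stability term is a small multiple of its own expected absolute loss.
- *Corrections and negative terms.* We clip the one-point estimate and correct the resulting bias, so that the cost of exploration scales with the observed fluctuations. Occasionally replaying the better point of a pair produces a negative term, which cancels the fluctuations that are not caused by variation.

**Organization.** Section 2 reviews related work. Section 3 gives the setup and the ensemble. Section 4 presents the exploration theorem, the algorithm and the function-variation bound. Section 5 contains the small-loss bound, examples and lower bounds. All proofs are in Section 6, and Section 7 concludes.

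## 2. Related Work

### 2.1 Static Regret

Flaxman et al. (2005) obtained $T^{3/4}$ static regret for bandit convex optimization from a one-point gradient estimator. Bubeck et al. (2017) reached $\mathrm{poly}(d)\sqrt T$ by a kernel method, and Bakhtiari et al. (2026) recently proved $\widetilde O(d^{3/2}\sqrt T)$ with only logarithmic factors hidden.

For linear bandits there are variance bounds (Hazan and Kale, 2011) and small-loss bounds (Lee et al., 2020). For multi-armed bandits there are variation bounds of first order (Wei and Luo, 2018; Bubeck et al., 2019) and of second order (Zhang, 2026). Gradient-variation bounds for convex losses use two values per round (Chiang et al., 2013; Yu et al., 2026). The one-point result of Yu et al. concerns static regret for linear losses on hyper-rectangles.

### 2.2 Dynamic Regret

Under one-point feedback, Zhao et al. (2021) proved a bound of order $T^{3/4}(1+P_T)^{1/2}$ without knowledge of $P_T$. For a known budget $P$, Liu et al. (2025) obtained $d^{5/3}T^{2/3}P^{1/3}$ up to logarithms, using exponential weights on a discretized domain. This is the closest earlier result. Our algorithm also takes $P$ as input and also discretizes the domain. It removes the polynomial dependence on $T$, at the price of a larger power of $d$.

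Gradient-variation dynamic regret is known with two values per round (Yu et al., 2026). Function variation was introduced by Besbes et al. (2015) for competing with the per-round minimizers.

### 2.3 More Discussions

Several of our tools adapt earlier ideas. The ensemble combines fixed share (Herbster and Warmuth, 1998) with a hierarchy of nets. Similar hierarchies appear in algorithmic chaining (Cesa-Bianchi et al., 2017) and in entropic algorithms for metrical task systems (Coester and Lee, 2019).

Bubeck et al. (2017) introduced the idea of feeding exponential weights an underestimate of the loss whose average accounts for the player's own loss. Our exploration theorem adds the Lipschitz control that path-length bounds require.

Using an adjacent observation as a baseline, and favoring a recently successful action to gain a negative term, are ideas of Bubeck et al. (2019). The overall plan of cancelling positive terms by corrections and negative terms follows Zhao et al. (2024), as does the derivation of a small-loss bound from a variation bound.

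## 3. Problem Setup and Algorithmic Framework

### 3.1 Problem Setup

The losses $f_1,\dots,f_T$ and the comparators are fixed before play begins, and $T\ge3$ is known. In round $t$ the player draws $x_t\in\mathcal X$ and observes only $f_t(x_t)$. Expectations are over her randomness.

Norms are Euclidean for vectors and spectral for matrices. For a distribution $p$ and a function $\ell$, we write $p[\ell]$ for the mean of $\ell$ under $p$, and $\mathrm{Lip}(\ell)$ for its Lipschitz constant. Throughout,
$$
J=\lceil\log_2T\rceil,\qquad H=J^2(d+\ln T),\qquad K=192\,d^{9/2}.
$$

### 3.2 Assumptions

**Assumption 1.** The domain $\mathcal X$ is compact and convex, with diameter at most $1$.

**Assumption 2.** Each $f_t$ is convex and $1$-Lipschitz on $\mathcal X$.

**Assumption 3.** Each $f_t$ is non-negative on $\mathcal X$.

Among the upper bounds, only the small-loss bound uses Assumption 3. For diameter $D$ and Lipschitz constant $G$, measure path lengths in units of $D$, and losses and regret in units of $GD$.

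### 3.3 A Multi-layer Online Ensemble

For $j=0,\dots,J$, let $\mathcal N_j$ be a maximal subset of $\mathcal X$ whose pairwise distances exceed $2^{-j}$. Every point of $\mathcal X$ is within $2^{-j}$ of $\mathcal N_j$. The points of $\mathcal N_j$ are the *nodes* of layer $j$, and nodes of different layers are regarded as distinct.

Layer $0$ has one node, the root. The nodes in $\mathcal N=\mathcal N_J$ are the leaves. For $j<J$, the *children* of $a\in\mathcal N_j$ are the nodes of $\mathcal N_{j+1}$ within distance $3\cdot2^{-j}$ of $a$. Their number satisfies $1\le\deg(a)\le13^d$, by comparing volumes. Every node other than the root has at least one parent.

Each internal node $a$ keeps a distribution $q_n(\cdot\mid a)$ on its children, initially uniform. At step $n$ the ensemble outputs the law $p_n$ of the leaf reached by walking down from the root according to $q_n$.

The ensemble has parameters $L>0$ and $\varepsilon\in(0,1]$, and layer $j$ uses the learning rate $\eta_j=2^j\varepsilon/(24JL)$. On receiving a loss $\ell_n:\mathcal N\to\mathbb R$, it sets $m_n=\ell_n$ on the leaves. Then, from the bottom up, it computes for each $a\in\mathcal N_j$
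$$
m_n(a)=-\frac1{\eta_j}\ln\sum_c q_n(c\mid a)\,e^{-\eta_jm_n(c)},\tag{3}
$$
$$
q_{n+1}(c\mid a)=\Big(1-\frac1T\Big)q_n(c\mid a)\,e^{-\eta_j(m_n(c)-m_n(a))}+\frac1{T\deg(a)}.\tag{4}
$$
In particular, every $p_n$ has support $\mathcal N$.

**Theorem 1.** *Under Assumption 1, let $\ell_1,\ell_2,\dots$ be at most $T$ functions on $\mathcal N$, each $L$-Lipschitz. For every sequence $z_1,z_2,\dots\in\mathcal N$ of path length $P'$,*
$$
\sum_n\big(p_n[\ell_n]-\ell_n(z_n)\big)\le\varepsilon\sum_np_n\big[|\ell_n|\big]+\frac{360\,LH}{\varepsilon}(1+P').
$$

**Remark 1.** The losses may be signed and non-convex. Because each parent is charged the quantities $m_n(c)$ rather than the expected losses of its children, the stability term is an average under $p_n$. This matters because bandit estimates can be very large at a comparator far from the bulk of $p_n$.

## 4. Function-Variation Dynamic Regret

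### 4.1 Exploration by Pairs

To apply Theorem 1 we need loss estimates that are Lipschitz and small on average. The next theorem supplies them.

**Theorem 2.** *Let $p$ be a distribution with finite support $\mathcal N\subset\mathcal X$. There is a random triple $(x^+,x^-,\phi)$, whose law depends only on $p$, with $x^\pm\in\mathcal X$ and $\phi:\mathcal N\to\mathbb R$, that has the following properties.*

1. *Surely, $p[|\phi|]\le K$ and $\|x^+-x^-\|\cdot\mathrm{Lip}(\phi)\le K$.*
2. *For every convex Lipschitz $f:\mathcal X\to\mathbb R$ and every $u\in\mathcal N$,*
$$
\mathbb E\Big[\frac{f(x^+)+f(x^-)}2\Big]-f(u)\le\mathbb E\Big[\frac{f(x^+)-f(x^-)}2\big(p[\phi]-\phi(u)\big)\Big].\tag{5}
$$

**Remark 2 (the role of the aspect ratio).** When the losses have a narrow valley, $p$ is long in some directions and thin in others. A function $\phi$ that resolves a thin direction must be steep, so Property 1 forces the corresponding pair to be close. However, (5) must also account for curvature along the long directions, which only distant pairs can detect. The construction therefore writes the played point as a sum of independent perturbations, one for each width of $p$, and lets $x^+$ and $x^-$ differ in just one of them.

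### 4.2 From Two Values to One

Suppose first that the player could observe $\Delta=(f(x^+)-f(x^-))/2$. The estimate $\ell=\Delta\phi$ would be $K/2$-Lipschitz and would satisfy $p[|\ell|]\le K|\Delta|$. Theorems 1 and 2 would then combine directly.

With one value, she plays $x^\sigma$ for a random sign $\sigma$ and estimates $\Delta$ by $\sigma(f(x^\sigma)-b)$, where $b$ is a baseline. Two difficulties arise.

First, this estimate need not be of order $\|x^+-x^-\|$, so Lipschitz continuity is lost. We clip it at $\rho\|x^+-x^-\|$ for a parameter $\rho$, and subtract a multiple of $|\phi|$ that covers the bias.

Second, its magnitude reflects $|\Delta|$ as well as the variation of the losses. When $|\Delta|$ exceeds the variation, however, the player can identify the better point and gain $|\Delta|$ by playing it again.

### 4.3 One-Point Feedback: The Algorithm

Let $\mathrm{clip}_\tau$ be the projection of $\mathbb R$ onto $[-\tau,\tau]$, and let $[y]_\tau=\min\{|y|,\tau\}$. Note that $[\cdot]_\tau$ is subadditive. We split time into $\lfloor T/3\rfloor$ blocks of three rounds and play any remaining rounds arbitrarily.

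**Algorithm 1.** The input is $\rho\ge24K$. Set $\gamma=12K/\rho\le\frac12$, and start the ensemble with $L=12\rho K$ and $\varepsilon=1/\rho$. In block $n$, do the following.

1. Draw $(x^+,x^-,\phi)$ from Theorem 2 applied to $p_n$, and set $\tau=\rho\|x^+-x^-\|$.
2. With probability $1-\gamma$, run a *learning block*. Draw independent uniform signs $\sigma_1,\sigma_2,\sigma_3$, play $x^{\sigma_1},x^{\sigma_2},x^{\sigma_3}$, and observe $Y_1,Y_2,Y_3$. Put $Z_1=Y_1-Y_2$, $Z_2=Y_2-Y_1$ and $Z_3=Y_3-Y_2$, and define
$$
\widehat\Delta=\sum_{i=1}^3\sigma_i\,\mathrm{clip}_\tau(Z_i),\qquad S=\sum_{i=1}^3[Z_i]_\tau,\qquad \ell_n=\frac{\widehat\Delta\,\phi-(S/\rho)\,|\phi|}{1-\gamma}.
$$
Record the observed variation $\hat v_n=\sum_{i=1}^2\mathbf 1\{\sigma_i=\sigma_{i+1}\}\,[Y_{i+1}-Y_i]_\tau$.
3. Otherwise, run a *replay block*. Play $x^+$ and $x^-$ in uniformly random order, then play the one with the smaller observed value again. Set $\ell_n=0$ and $\hat v_n=0$.
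4. Send $\ell_n$ to the ensemble.

**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 1 satisfies, for every comparator sequence,*
$$
\mathbb E[\text{D-Regret}_T]\le10^4\rho^2KH(1+P_T)+\frac{224K}{\rho}V_T^f .
$$

**Remark 3 (the correction term).** The algorithm has no exploration radius to tune. The correction $-(S/\rho)|\phi|$ favors points on which the estimate is least reliable, and its strength is proportional to the observed fluctuation. Quiet rounds are therefore almost free, which is why no power of $T$ appears.

The best $\rho$ depends on the variation, and the observed values $\hat v_n$ suffice to tune it.

**Algorithm 2.** The input is a path budget $P\ge0$. In epoch $e=0,1,2,\dots$, run a fresh copy of Algorithm 1 with $\rho_e=24K\cdot2^e$. End the epoch after the first block at which the sum of $\hat v_n$ over the epoch exceeds $\rho_e^3H(1+P)$.

**Theorem 4.** *Under Assumptions 1 and 2, Algorithm 2 satisfies, for every comparator sequence with $P_T\le P$,*
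$$
\mathbb E[\text{D-Regret}_T]=O\Big(d^5\log T\,(1+P)^{1/3}(V_T^f)^{2/3}+d^{15}\log^3T\,(1+P)\Big).
$$

Here and in Theorem 5, $O(\cdot)$ hides only an absolute constant.

## 5. Implication, Significance, and Lower Bound

### 5.1 Implication to Small-Loss Dynamic Regret

The proof of Theorem 4 uses only the variation observed at the played points. For non-negative losses, this is at most twice the player's own loss. The same algorithm therefore has a small-loss guarantee.

**Theorem 5.** *Under Assumptions 1–3, Algorithm 2 satisfies, for every comparator sequence with $P_T\le P$,*
$$
\mathbb E[\text{D-Regret}_T]=O\Big(d^5\log T\,(1+P)^{1/3}\min\{V_T^f,F_T\}^{2/3}+d^{15}\log^3T\,(1+P)\Big).
$$

### 5.2 Implication to Noisy Feedback

Suppose the player observes $f_t(x_t)+\zeta_t$. Assume that the noise sequence is drawn in advance, independently of her randomness, and that $\mathbb E|\zeta_t|\le\varsigma$. Adding constants to the losses does not change the regret. We can thus condition on the noise, apply Theorem 4 to $f_t+\zeta_t$, and use Jensen's inequality. This gives
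$$
\widetilde O\big(1+P+(1+P)^{1/3}(V_T^f+\varsigma T)^{2/3}\big),
$$
without knowledge of $\varsigma$. For bounded losses and constant noise, this recovers the rate $T^{2/3}(1+P)^{1/3}$.

### 5.3 Significance of Problem-Dependent Bounds

Zhao et al. (2024) illustrate (1) with two sequences of quadratic losses on $[-1,1]$, each with $P_T=2$.

In the first, $f_t(x)=\frac12(a_tx-1)^2$ with $a_t=\frac12-\frac{t-1}T$. Here $F_T=\Theta(T)$, but $V_T^f\le\frac32$. In the second, the curvature alternates between two values and every loss vanishes at its comparator. Here $V_T^f=\Theta(T)$, but $F_T=0$.

On both sequences, Theorem 5 gives dynamic regret $O(\log^3T)$ from one function value per round. The worst-case one-point bound gives $T^{2/3}$.

### 5.4 Lower Bounds

**Theorem 6.** *Let $\mathcal X$ be compact and convex with diameter $1$, and let $1\le P\le T$. For every one-point algorithm there are instances satisfying Assumptions 2 and 3, with $P_T\le P$, as follows.*

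1. *For each $M\in[P,T]$, there is an instance with $F_T\le M$ and $\sup_x|f_t(x)-f_{t-1}(x)|\le M/T$ for all $t\ge2$, on which $\mathbb E[\text{D-Regret}_T]\ge P^{1/3}M^{2/3}/100$.*
2. *There is an instance with $F_T=0$ on which $\mathbb E[\text{D-Regret}_T]\ge P/4$.*

Part 1 covers $M\ge P$ and part 2 covers $M<P$. Together with Theorem 5, they prove (2). In part 1 both $V_T^f$ and $F_T$ are at most $M$. Hence, for $M\ge P$, the variation bound and the small-loss bound are each optimal on their own.

The theorem also determines the rate in terms of the squared variation
$$
Q_T=\sum_{t=2}^T\sup_{x\in\mathcal X}|f_t(x)-f_{t-1}(x)|^2 .
$$
Apply Theorem 4 with $V_T^f\le\sqrt{TQ_T}$, and part 1 with $M=\sqrt{TQ}$. The minimax regret under $Q_T\le Q$ and $P_T\le P$ is then $\widetilde\Theta((TQP)^{1/3})$ whenever $1\le P\le\sqrt{TQ}\le T$. In particular, it is $\widetilde\Theta(T^{1/3})$ when $Q=P=1$.

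The instances of Theorem 6 are not smooth. The next result shows that the feedback alone forces a polynomial dependence on $T$.

**Theorem 7.** *Let $\mathcal X=[0,1]$. For every one-point algorithm there are affine losses satisfying Assumptions 2 and 3, and comparators, such that $V_T\le8$, $Q_T\le19$, $P_T\le2$, and $\mathbb E[\text{D-Regret}_T]\ge T^{1/4}/32$.*

## 6. Proofs

### 6.1 Proof of Theorem 1

Let $o$ be the root. We split
$$
p_n[\ell_n]-\ell_n(z_n)=\big(p_n[\ell_n]-m_n(o)\big)+\big(m_n(o)-\ell_n(z_n)\big)
$$
into a stability term and a tracking term.

**Upper bound of the stability term.** Fix a step and drop the index $n$. For a node $a$ in layer $j<J$, let $p^a$ be the law of the leaf reached from $a$.

All leaves below $a$ are within $6\cdot2^{-j}$ of $a$. Their losses therefore lie in an interval of length $12L2^{-j}=\beta/\eta_j$, where $\beta=\varepsilon/(2J)\le1$. By (3) and induction, this interval also contains $m(c)$ for every child $c$ of $a$.

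Let $c\sim q(\cdot\mid a)$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$
\mathbb E\,m(c)-m(a)\le\eta_j\mathrm{Var}(m(c))=\eta_j\mathbb E\big[m(c)(m(c)-\mathbb E\,m(c))\big]\le\beta\,\mathbb E|m(c)|.
$$
Define $W(a)=p^a[|\ell|]+p^a[\ell]-m(a)$, so that $W=|\ell|$ on the leaves. Jensen's inequality gives $m(a)\le p^a[\ell]$ at every node, and hence $|m(a)|\le W(a)$. Consequently
$$
W(a)=\mathbb E\,W(c)+\mathbb E\,m(c)-m(a)\le(1+\beta)\,\mathbb E\,W(c).
$$
Iterating over the layers gives $W(o)\le(1+\beta)^Jp[|\ell|]\le(1+\varepsilon)p[|\ell|]$. Equivalently, $p[\ell]-m(o)\le\varepsilon\,p[|\ell|]$.

**Upper bound of the tracking term.** For a node $a$ in layer $j$ and a child $c$, (4) gives
$$
\eta_j\big(m_n(a)-m_n(c)\big)\le\ln\frac{q_{n+1}(c\mid a)}{q_n(c\mid a)}+\frac2T .
$$
All weights are at least $1/(13^dT)$. Thus, for every interval $I$ of steps,
$$
\sum_{n\in I}\big(m_n(a)-m_n(c)\big)\le\frac{\ln(13^dT)+2}{\eta_j}\le\frac{5(d+\ln T)}{\eta_j}.\tag{6}
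$$

We now attach a root-to-leaf path to each comparator. Put $a_{n,J}=z_n$. For $j<J$, let $a_{1,j}$ be a nearest node of layer $j$ to $z_1$. For $n>1$, keep $a_{n,j}=a_{n-1,j}$ if this node is within $2\cdot2^{-j}$ of $z_n$, and otherwise reset it to a nearest node.

Then $\|a_{n,j}-a_{n,j+1}\|\le3\cdot2^{-j}$, so $a_{n,j+1}$ is a child of $a_{n,j}$. Each change of $a_{n,j}$ requires the comparator to have moved more than $2^{-j}$ since the node was last set. For $j=J$ this follows from the separation of the leaves. Hence the steps split into at most $1+3\cdot2^jP'$ intervals on which the pair $(a_{n,j},a_{n,j+1})$ is constant.

Telescoping along the path and applying (6),
$$
\sum_n\big(m_n(o)-\ell_n(z_n)\big)\le\frac{120JL(d+\ln T)}{\varepsilon}\sum_{j<J}\big(2^{-j}+3P'\big)\le\frac{360LH}{\varepsilon}(1+P').
$$
Adding the two bounds proves the theorem. ∎

### 6.2 Proof of Theorem 2

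We use John's theorem (John, 1948) in the following form. For every norm $N$ on $\mathbb R^d$ there is a positive definite matrix $A$ with $\|A\zeta\|\le N(\zeta)\le\sqrt d\,\|A\zeta\|$ for all $\zeta$.

We also use two consequences of the divergence theorem. Let $g$ be Lipschitz on the unit ball, let $\xi$ be uniform on the ball, and let $s$ be uniform on the unit sphere. Then
$$
\mathbb E\nabla g(\xi)=d\,\mathbb E[g(s)s],\qquad \mathbb E\langle\nabla g(\xi),\xi\rangle=d\,\big(\mathbb Eg(s)-\mathbb Eg(\xi)\big).\tag{7}
$$
The first identity is the one used by Flaxman et al. (2005).

If $\mathcal N$ is a single point, take $x^\pm$ equal to that point and $\phi=0$. Otherwise we work in the affine hull of $\mathcal N$. Since $K$ increases with the dimension, we may assume that this hull is $\mathbb R^d$. Let $U\sim p$, and translate so that $\mathbb EU=0$.

**Step 1: principal widths.** Apply John's theorem to the norm $\zeta\mapsto\mathbb E|\langle\zeta,U\rangle|$. After a rotation, $A=\mathrm{diag}(w_1,\dots,w_d)$ with $0<w_1\le\dots\le w_d$, and
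$$
\|\zeta\|\le\mathbb E|\langle\zeta,A^{-1}U\rangle|\le\sqrt d\,\|\zeta\|\qquad\text{for all }\zeta.\tag{8}
$$
Averaging over a standard Gaussian $\zeta$ gives $\mathbb E\|A^{-1}U\|\le\sqrt{\pi/2}\,d\le2d$.

Let $\Pi_k$ be the orthogonal projection onto coordinates $k,\dots,d$, with $\Pi_{d+1}=0$. Let $A_k$ be the diagonal matrix with entries $\max\{w_i,w_k\}$, $i=1,\dots,d$. For $k\le d$ define
$$
y_k(u)=\Pi_kA^{-1}u=\Pi_kA_k^{-1}u,\qquad \nu_k(u)=2d+\|A_k^{-1}u\|,\qquad \Sigma_k=\mathbb E\frac{y_k(U)y_k(U)^\top}{\nu_k(U)} .
$$
Then $\|y_k\|\le\nu_k$ and $\mathbb E\nu_k(U)\le4d$. For $\zeta$ in the range of $\Pi_k$, the Cauchy–Schwarz inequality and (8) give
$$
\zeta^\top\Sigma_k\zeta\ge\frac{(\mathbb E|\langle\zeta,y_k(U)\rangle|)^2}{\mathbb E\nu_k(U)}\ge\frac{\|\zeta\|^2}{4d}.
$$
So the pseudo-inverse satisfies $\|\Sigma_k^\dagger\|\le4d$. Set $h_k=\Sigma_k^\dagger y_k/\nu_k$ and $h_{d+1}=0$. Then
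$$
\|h_k\|\le4d,\qquad h_k=\Pi_kh_k,\qquad \mathbb E[y_k(U)h_k(U)^\top]=\Pi_k.\tag{9}
$$

**Step 2: telescoping over the widths.** Define
$$
b_k=\frac{h_k-h_{k+1}}{8d^2},\qquad B_k=\mathbb E[U\,b_k(U)^\top].
$$
By (9),
$$
\|b_k\|\le\frac1d,\qquad B_k=B_k\Pi_k,\qquad \sum_{k=1}^dB_k=\frac{A}{8d^2}.\tag{10}
$$
The differences produce a cancellation:
$$
8d^2\,\Pi_{k+1}A^{-1}B_k=\Pi_{k+1}\Pi_k-\Pi_{k+1}=0 .
$$
Thus $B_k$ maps into the first $k$ coordinates, whose widths are at most $w_k$. By (8) and (10), $\|A^{-1}B_k\|\le\sqrt d/d\le1$. Therefore
$$
\|B_k\|\le w_k.\tag{11}
$$

For $\xi=(\xi_1,\dots,\xi_d)$, with each $\xi_k$ in the unit ball of $\mathbb R^d$, put
$$
X(\xi)=\frac13\sum_{k=1}^dB_k\xi_k,\qquad \psi_\xi(u)=\sum_{k=1}^d\langle\xi_k,b_k(u)\rangle\in[-1,1].
$$
Since $\mathbb EU=0$,
$$
X(\xi)=\tfrac13\mathbb E_U[U\psi_\xi(U)]=\mathbb E_U\Big[U\Big(1+\tfrac13\big(\psi_\xi(U)-p[\psi_\xi]\big)\Big)\Big].
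$$
The weights in the last expression are positive and have mean one. Hence $X(\xi)\in\mathrm{conv}\,\mathcal N\subset\mathcal X$.

**Step 3: a lower bound on the loss.** Let the $\xi_k$ be independent and uniform on the ball. Write $X=X(\xi)$ and $\tilde f(\xi)=f(X(\xi))$, and let $\nabla_k$ denote the gradient in $\xi_k$. By (10) the linear map $\xi\mapsto X(\xi)$ is onto, so $X$ has a density and $\nabla f(X)$ exists almost surely. Define
$$
\kappa=\mathbb E\langle\nabla f(X),X\rangle,\qquad \Psi(u)=\mathbb E\big[(1+\psi_\xi(u))\langle\nabla f(X),u\rangle\big].
$$
By convexity, $D(X):=f(0)-f(X)+\langle\nabla f(X),X\rangle\ge0$, and
$$
f(u)\ge f(0)-D(X)+\langle\nabla f(X),u\rangle .
$$
Multiply by $1+\psi_\xi(u)$, which lies in $[0,2]$ and has mean one, and take expectations. This gives
$$
f(u)\ge f(0)-2\,\mathbb ED(X)+\Psi(u)=2\,\mathbb Ef(X)-f(0)-2\kappa+\Psi(u).
$$
Jensen's inequality gives $\mathbb Ef(X)\ge f(0)$. Moreover $p[\Psi]=3\kappa$, because $\mathbb EU=0$ and $\mathbb E_U[U\psi_\xi(U)]=3X$. We conclude that
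$$
\mathbb Ef(X)+\kappa-f(u)\le p[\Psi]-\Psi(u).\tag{12}
$$

**Step 4: the triple and Property 2.** Let $\omega_k(u)=\langle\xi_k,b_k(u)\rangle$ for $k\le d$, and $\omega_k=1/d$ for $d<k\le2d$. Then $|\omega_k|\le1/d$ and $\sum_{k=1}^{2d}\omega_k=1+\psi_\xi$.

The triple is sampled as follows.

- Draw $i\in\{1,\dots,d\}$ and $k\in\{1,\dots,2d\}$ independently and uniformly, and put $j=\min\{i,k\}$.
- Draw $\xi$ with independent components, where $\xi_i$ is uniform on the sphere and the others are uniform on the ball.
- Obtain $\xi'$ from $\xi$ by replacing $\xi_j$ with a fresh uniform point of the ball.
- Output
$$
x^+=X(\xi),\qquad x^-=X(\xi'),\qquad \phi(u)=96\,d^5\,\omega_k(u)\,\langle\xi_i,y_i(u)\rangle,
$$
where $\omega_k$ is computed from $\xi$.

Write $\mathbb E_{i,k}$ for expectation given the two indices, and $\mathbb E_\circ$ for expectation under the law of Step 3. By (10), $u=8d^2\sum_iB_iy_i(u)$. Also $\nabla_i\tilde f=\frac13B_i^\top\nabla f(X)$. Hence
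$$
\Psi(u)=24d^2\sum_{i=1}^d\sum_{k=1}^{2d}\mathbb E_\circ\big[\omega_k(u)\langle\nabla_i\tilde f,y_i(u)\rangle\big].\tag{13}
$$
Apply the first identity in (7) to $\omega_k\tilde f$ as a function of $\xi_i$. Suppressing the argument $u$,
$$
\mathbb E_\circ\big[\omega_k\langle\nabla_i\tilde f,y_i\rangle\big]=d\,\mathbb E_{i,k}\big[f(x^+)\,\omega_k\langle\xi_i,y_i\rangle\big]-\mathbf 1\{k=i\}\,\langle b_i,y_i\rangle\,\mathbb E_\circ\tilde f .
$$
The subtracted term equals $d\,\mathbb E_{i,k}[f(x^-)\,\omega_k\langle\xi_i,y_i\rangle]$. If $k=i$, this holds because $x^-$ is independent of $\xi_i$, has the law of Step 3, and $\mathbb E[\xi_i\xi_i^\top]=I/d$. If $k\ne i$, the product $\omega_k\langle\xi_i,y_i\rangle$ is linear in $\xi_j$. That vector is centered and independent of $x^-$ and of the other components, so the expectation is zero.

Substituting into (13), which has $2d^2$ terms, gives
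$$
\Psi(u)=\mathbb E\Big[\frac{f(x^+)-f(x^-)}2\,\phi(u)\Big].\tag{14}
$$

It remains to bound the loss of the pair. We have $\kappa=\sum_i\kappa_i$, where $\kappa_i=\mathbb E_\circ\langle\nabla_i\tilde f,\xi_i\rangle$. By convexity, $\langle\nabla_i\tilde f,\xi_i\rangle\ge\tilde f-\tilde f|_{\xi_i=0}$, so $\kappa_i\ge0$ by Jensen's inequality.

Given the indices, each of $\xi$ and $\xi'$ has at most one spherical component, namely the $i$-th. The second identity in (7) therefore gives
$$
\mathbb E_{i,k}f(x^\pm)\le\mathbb E_\circ f(X)+\kappa_i/d\le\mathbb E_\circ f(X)+\kappa .
$$
Together with (12) and (14), this proves (5).

**Step 5: Property 1.** By (8) and $|\omega_k|\le1/d$, we have $p[|\phi|]\le96d^{9/2}\le K$. By (11), $\|x^+-x^-\|\le\frac23w_j$. It thus suffices to show that $\mathrm{Lip}(\phi)\le288d^4/w_j$.

The formula for $\phi$ defines a continuous function on $\mathbb R^d$ that is differentiable away from the origin. We bound its gradient. For each $m\le d$, both $y_m$ and $\nu_m$ are $(1/w_m)$-Lipschitz, and $\|y_m\|\le\nu_m$. So the Jacobian of $h_m$ satisfies
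$$
\|\nabla h_m\|\le\frac{8d}{w_m\nu_m}.
$$
Comparing diagonal entries gives
$$
\|y_i(u)\|\le\|A_i^{-1}u\|\le\max\{1,w_m/w_i\}\,\nu_m(u).
$$
For $k\le m\le d$ it follows that
$$
\|y_i\|\,\|\nabla h_m\|\le\frac{8d}{\min\{w_i,w_m\}}\le\frac{8d}{w_j}.
$$
Hence $\|y_i\|\,\|\nabla\omega_k\|\le2/(dw_j)$, which is also true for $k>d$, where $\omega_k$ is constant. The product rule now yields
$$
\|\nabla\phi\|\le96d^5\Big(\frac1{dw_i}+\frac2{dw_j}\Big)\le\frac{288d^4}{w_j}.\qquad∎
$$

### 6.3 Proof of Theorem 3

In a learning block, $|\widehat\Delta|\le S\le3\rho\|x^+-x^-\|$. Since $\rho\ge1$ and $\gamma\le\frac12$, Property 1 of Theorem 2 shows that every $\ell_n$ is $12\rho K$-Lipschitz. Theorem 1 therefore applies on every sample path. The following lemma links its bound to the true regret.

**Lemma 1.** *Fix a block $n$ and a leaf $z$. Let $\mathbb E_n$ denote expectation given the history before the block. Then*
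$$
\mathbb E_n\sum_{t=3n-2}^{3n}\big(f_t(x_t)-f_t(z)\big)\le\mathbb E_n\Big[p_n[\ell_n]-\ell_n(z)-\frac1\rho p_n[|\ell_n|]+\frac{224K}\rho\hat v_n\Big].
$$

**Proof.** Drop the index $n$ and call the three losses $g_1,g_2,g_3$. Until the last step we condition on the triple $(x^+,x^-,\phi)$. Let $r=\|x^+-x^-\|$, so that $r\le\tau$, and define
$$
\bar g_i=\frac{g_i(x^+)+g_i(x^-)}2,\qquad \Delta_i=\frac{g_i(x^+)-g_i(x^-)}2,\qquad v=\sum_{i=1}^2\sum_{\sigma=\pm}\big[g_{i+1}(x^\sigma)-g_i(x^\sigma)\big]_\tau .
$$
Note that $|\Delta_i|\le r/2$. Let $\Delta=\Delta_1+\Delta_2+\Delta_3$. Write $\mathbb E'$ for expectation given also that the block is a learning block.

*The correction covers the bias.* We have $Z_i=\mu_i+\sigma_i\Delta_i$, where $\mu_i$ is $\bar g_i$ minus an observation from another round. In particular $\mu_i$ is independent of $\sigma_i$. Given $\mu_i$, the mean of $\sigma_i\mathrm{clip}_\tau(Z_i)$ is
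$$
\tfrac12\big(\mathrm{clip}_\tau(\mu_i+\Delta_i)-\mathrm{clip}_\tau(\mu_i-\Delta_i)\big).
$$
This number lies between $0$ and $\Delta_i$. It equals $\Delta_i$ unless one of $|\mu_i\pm\Delta_i|$ exceeds $\tau$. In that case the error is at most $r/2=\tau/(2\rho)$, while the conditional mean of $[Z_i]_\tau$ is at least $\tau/2$. Summing over $i$,
$$
|\mathbb E'\widehat\Delta-\Delta|\le\mathbb E'S/\rho .
$$
We also have $\mathbb E\ell=(\mathbb E'\widehat\Delta)\phi-(\mathbb E'S/\rho)|\phi|$ and $\mathbb E\,p[|\ell|]\le2K\,\mathbb E'S$. Therefore
$$
\begin{aligned}
\Delta\big(p[\phi]-\phi(z)\big)&\le(\mathbb E'\widehat\Delta)\big(p[\phi]-\phi(z)\big)+\frac{\mathbb E'S}\rho\big(p[|\phi|]+|\phi(z)|\big)\\
&=\mathbb E\big[p[\ell]-\ell(z)\big]+\frac{2\,\mathbb E'S}\rho\,p[|\phi|]\\
&\le\mathbb E\Big[p[\ell]-\ell(z)-\frac1\rho p[|\ell|]\Big]+\frac{4K}\rho\,\mathbb E'S .
\end{aligned}\tag{15}
$$

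*The positive term.* For $i\in\{1,3\}$, subadditivity gives
$$
[Y_i-Y_2]_\tau\le[g_i(x^{\sigma_i})-g_2(x^{\sigma_i})]_\tau+2|\Delta_2|\,\mathbf 1\{\sigma_i\ne\sigma_2\}.
$$
Hence $\mathbb E'S\le v+3|\Delta_2|$. The difference $|\Delta_2-\Delta_3|$ is at most $\tau$, and it is also at most $\sum_\sigma|g_3(x^\sigma)-g_2(x^\sigma)|$. So it is at most $v$, and
$$
\mathbb E'S\le4v+3|\Delta_3|.\tag{16}
$$

*The negative term.* Round $i$ has expected loss $\bar g_i$, except for the third round of a replay block. In that round the loss is $\bar g_3-|\Delta_3|$ if the player picks a better point for $g_3$, and it is larger by $2|\Delta_3|$ otherwise.

Suppose $x^\sigma$ was played first. The observed difference $g_1(x^\sigma)-g_2(x^{-\sigma})$ differs from $2\sigma\Delta_3$ by at most
$$
|g_1(x^\sigma)-g_2(x^\sigma)|+|g_2(x^\sigma)-g_3(x^\sigma)|+|g_2(x^{-\sigma})-g_3(x^{-\sigma})| .
$$
A wrong choice forces $2|\Delta_3|$ to be at most this sum. Since also $2|\Delta_3|\le\tau$, it forces $2|\Delta_3|\le v$. The expected loss of the block is thus at most
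$$
\bar g_1+\bar g_2+\bar g_3+\gamma\,(v-|\Delta_3|).\tag{17}
$$

*Cancellation.* Because $\gamma=12K/\rho$, the terms in $|\Delta_3|$ cancel:
$$
\frac{4K}\rho(4v+3|\Delta_3|)+\gamma(v-|\Delta_3|)=\frac{28K}\rho\,v .
$$
Moreover $\mathbb E\hat v=(1-\gamma)v/4\ge v/8$. Finally, average over the triple and apply (5) to $g_1,g_2,g_3$. This gives
$$
\mathbb E_n\sum_i\big(\bar g_i-g_i(z)\big)\le\mathbb E_n\big[\Delta(p[\phi]-\phi(z))\big].
$$
Combining this with (15)–(17) proves the lemma. ∎

We return to Theorem 3. Let $z_n$ be a nearest leaf to $u_{3n-1}$, and let $R_n$ be the regret of block $n$ against $z_n$. Since $\|z_n-u_{3n-1}\|\le1/T$, the sequence $(z_n)$ has path length at most $P_T+1$. Replacing the comparators by the $z_n$ changes their total loss by at most $P_T+1$, and the leftover rounds contribute at most $2$. Hence
$$
\text{D-Regret}_T\le\sum_nR_n+P_T+3.\tag{18}
$$
The $z_n$ are deterministic, so Lemma 1 and Theorem 1 give
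$$
\mathbb E\sum_nR_n\le4320\,\rho^2KH(2+P_T)+\frac{224K}\rho\,\mathbb E\sum_n\hat v_n .
$$
Each nonzero summand of $\hat v_n$ compares two consecutive losses at one point, so $\sum_n\hat v_n\le V_T^f$. Substituting into (18) completes the proof. ∎

### 6.4 Proof of Theorem 4

The epoch containing block $n$ is determined by the history before that block. So Lemma 1 holds for Algorithm 2, with the current value of $\rho$.

Fix a sample path and an epoch $e$, and sum the bracketed expression in Lemma 1 over the blocks of that epoch. By Theorem 1, its first three terms total at most $4320\rho_e^2KH(2+P)$. Each $\hat v_n$ is at most $2\rho_e$, so the stopping rule bounds the epoch's observed variation by $2\rho_e^3H(1+P)$. The whole sum is therefore at most $10^4\rho_e^2KH(1+P)$.

Let $e^*$ be the last epoch and let $\widehat V=\sum_n\hat v_n$. If $e^*\ge1$, then epoch $e^*-1$ was completed, so $\widehat V>(\rho_{e^*}/2)^3H(1+P)$. In all cases,
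$$
\sum_{e\le e^*}\rho_e^2\le\frac43\rho_{e^*}^2\le\frac43\Big((24K)^2+4\Big(\frac{\widehat V}{H(1+P)}\Big)^{2/3}\Big).
$$
Put $\Gamma=K^3H(1+P)$. By (18) and Jensen's inequality, there is an absolute constant $C$ such that
$$
\mathbb E[\text{D-Regret}_T]\le C\big(\Gamma+\Gamma^{1/3}(\mathbb E\widehat V)^{2/3}\big).\tag{19}
$$
The theorem follows from $\widehat V\le V_T^f$ and $K^3H=O(d^{15}\log^3T)$. ∎

### 6.5 Proof of Theorem 5

Let $R=\mathbb E[\text{D-Regret}_T]$. We may assume $R\ge0$. For non-negative losses, $\hat v_n\le Y_1+2Y_2+Y_3$ in each learning block. Hence $\widehat V\le2\sum_tf_t(x_t)$ and $\mathbb E\widehat V\le2(F_T+R)$. By (19),
$$
R\le C\Gamma+2C\,\Gamma^{1/3}F_T^{2/3}+2C\,\Gamma^{1/3}R^{2/3}.
$$
If $R\ge(4C)^3\Gamma$, the last term is at most $R/2$ and can be moved to the left side. Otherwise $R=O(\Gamma)$. In both cases $R=O(\Gamma+\Gamma^{1/3}F_T^{2/3})$. Taking the smaller of this bound and that of Theorem 4 completes the proof. ∎

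### 6.6 Proof of Theorem 6

Choose $a,a'\in\mathcal X$ with $\|a'-a\|=1$, and let $s(x)=\langle x-a,a'-a\rangle$. We use random instances of the form
$$
f_t(x)=|s(x)-\theta_t|+\zeta_t,\qquad u_t=a+\theta_t(a'-a),
$$
with $\theta_t\in[0,1]$ and $\zeta_t\ge0$. The regret in round $t$ is $|s(x_t)-\theta_t|$. Every realization will satisfy the stated constraints, so it suffices to bound the average regret from below.

**Part 1.** Set
$$
\beta=\frac M{2T},\qquad n=\big\lceil(M/P)^{2/3}\big\rceil,\qquad h=\frac\beta{8\sqrt n}.
$$
Split time into phases of length $n$, the last possibly shorter. In each phase, $\theta_t$ is a constant drawn independently and uniformly from $\{0,h\}$. The $\zeta_t$ are independent with density $q(\zeta)=\frac2\beta\sin^2(\pi\zeta/\beta)$ on $[0,\beta]$. Then
$$
F_T\le T\beta\le M,\qquad \sup_x|f_t(x)-f_{t-1}(x)|\le\beta+h\le\frac MT,\qquad P_T\le\frac{Th}n=\frac M{16n^{3/2}}\le P .
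$$

Fix a phase, and condition on the earlier phases and on the player's internal randomness. Let $\mathbb P_0$ and $\mathbb P_h$ be the laws of the observations in the phase under the two values of $\theta$.

At any query, the two observation densities are translates of $q$ that differ by a shift of at most $h$. The function $\sqrt q$ is absolutely continuous on $\mathbb R$, and $\int((\sqrt q)')^2=\pi^2/\beta^2$. So the square roots of the two densities are at squared $L^2$ distance at most $\pi^2h^2/\beta^2$. Their Hellinger affinity is thus at least $1-\pi^2h^2/(2\beta^2)$.

Integrating out the observations from last to first, the affinity $\alpha$ of $\mathbb P_0$ and $\mathbb P_h$ satisfies
$$
\alpha\ge\Big(1-\frac{\pi^2h^2}{2\beta^2}\Big)^n\ge1-\frac{\pi^2}{128}.
$$
Their total variation distance is therefore at most $\sqrt{2(1-\alpha)}\le\pi/8<\frac12$.

Since $|s|+|s-h|\ge h$ for all $s$, each round of the phase has expected regret at least $\frac h2(1-\frac12)=\frac h4$. Using $n\le2(M/P)^{2/3}$, the total is at least
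$$
\frac{Th}4=\frac M{64\sqrt n}\ge\frac{P^{1/3}M^{2/3}}{100}.
$$

**Part 2.** We use independent random minimizers, as in Theorem 8 of Zhao et al. (2024). Let $\zeta_t=0$. Draw $\theta_t$ independently and uniformly from $\{0,1\}$ for $t\le\lfloor P\rfloor$, and keep it constant afterwards. Then $F_T=0$ and $P_T\le P$. Each of the first $\lfloor P\rfloor\ge P/2$ rounds has expected regret at least $\frac12$, and the other rounds have non-negative regret. ∎

### 6.7 Proof of Theorem 7

Let $\beta=T^{-1/2}$, $n=\lceil T^{1/4}\rceil$ and $m=\lfloor T/n\rfloor\ge T^{3/4}/4$. Let the $\zeta_t$ be independent and uniform on $[0,\beta]$.

In the null instance, $f_t(x)=1+x+\zeta_t$ and $u_t=0$. For an interval $I$ of length $n$, instance $I$ is the same, except that $f_t(x)=1-x+\zeta_t$ and $u_t=1$ for $t\in I$. Every realization of these instances has $V_T\le8$, $P_T\le2$ and $Q_T\le T\beta^2+18=19$.

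The expected regret on the null instance is $\mathbb E_0\sum_tx_t$. If this is at least $\beta m/8\ge T^{1/4}/32$, we are done. Otherwise, one of $m$ disjoint intervals $I$ of length $n$ satisfies $\mathbb E_0\sum_{t\in I}x_t\le\beta/8$.

At a query $x$ in a round of $I$, the two observation laws are at total variation distance at most $2x/\beta$. In the other rounds they coincide. Couple the two interactions until their first disagreement. The probability of a disagreement is at most $\frac2\beta\mathbb E_0\sum_{t\in I}x_t\le\frac14$. Hence
$$
\mathbb E_I\sum_{t\in I}x_t\le\frac\beta8+\frac n4\le\frac n2 .
$$
On instance $I$, the regret of a round is $1-x_t$ inside $I$ and non-negative outside. The expected regret is thus at least $n/2\ge T^{1/4}/32$. In either case, some realization of the noise attains the bound. ∎

## 7. Conclusion

One function value per round is enough for dynamic regret that adapts to the difficulty of the instance. For convex Lipschitz losses, the minimax rate under a path budget $P\ge1$ and a budget $M$ on $\min\{V_T^f,F_T\}$ is $P+P^{1/3}M^{2/3}$, up to factors polynomial in $d$ and $\log T$. Compared with gradient feedback on smooth losses, the exponent changes and first-order variation takes the place of squared variation.

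Several questions remain. Unlike Sword++, Algorithm 2 needs a bound on the path length. Theorem 3 covers all comparators at once, but each choice of $\rho$ is tuned to one scale of $P_T$. The ensemble uses $T^{O(d)}$ nodes, and the powers of $d$ are probably far from optimal. Our guarantees are in expectation and assume an oblivious adversary. Finally, the additive term $P$ is necessary for the small-loss bound, but we have not determined the optimal rate when only $V_T^f$ is constrained and it is much smaller than $P$.
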